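# Arcsine Laws for Lomax Point Processes with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of the Lomax mixture transition distribution point process when its durations have infinite mean. With a finite mean, the event rate is that of a renewal process with the same marginal distribution, whatever the order and the lag weights. With tail index below one, memory changes the number of events at leading order, and the Dynkin–Lamperti arcsine law fails. We obtain the law that replaces it, for every order and all weights. With one active lag, this law has an elementary density, and the events around a distant time form a stationary point process on a log-odds scale. This case is extremal: all other weights give more events and a stochastically shorter wait for the next one. In particular, the limiting wait has a finite mean, with a sharp explicit bound. The gain in events is bounded uniformly in the order, and the best bound comes from a critical Poisson branching process.

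## 1 Introduction

Two basic summaries of a temporal point process are the number $N(t)$ of events observed by time $t$, and the interval between the last of these events and the next one. When the durations between events are stationary and ergodic with finite mean, the long-run average behavior of both is fixed by the marginal distribution of a duration. Dependence among the durations plays no role.

Zheng, Kottas and Sansó (2024) introduced mixture transition distribution point processes (MTDPPs). In these, each duration is drawn conditionally on one of the previous $L$ durations, selected at random according to lag weights. Their leading example has Lomax components with shape $\alpha>1$, so that the durations have tail index
$$\beta=\alpha-1 .$$
They prove that $N(t)/t$ converges to the renewal rate when $\alpha>2$. However, their analysis of extreme water vapor transport gives $\alpha$ a posterior mean of 2.01, with 95% interval $(1.72,\,2.35)$. Much of this interval lies where the mean duration is infinite. This article asks what the process does there, and whether its memory is still invisible in the long run.

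For a renewal process with event times $t_n$ and tail index $\beta\in(0,1)$, the answer is classical. The count has a Mittag-Leffler limit on the scale $t^\beta$ (Feller, 1949). The pair $(t_{N(t)},t_{N(t)+1})/t$ has the limiting density
$$
\frac{\beta\sin\pi\beta}{\pi}\,\frac{u^{\beta-1}}{(v-u)^{\alpha}},\qquad 0<u<1<v, \tag{1}
$$
known as the generalized arcsine law (Dynkin, 1955; Lamperti, 1958). Basrak (2015) recovers this law for dependent durations, under conditions that keep long durations apart. In the Lomax MTDPP, long durations come in clusters.

For clustered heavy tails, stable limits of partial sums are given by Davis and Hsing (1995) and Bartkiewicz et al. (2011). The scale of the limit is a functional of the spectral tail process (Basrak and Segers, 2009; Mikosch and Wintenberger, 2014), and Basrak, Planinić and Soulier (2018) describe the clusters with their internal order. For autoregressive conditional duration models, Cavaliere et al. (2024) obtain the limit of the count. Parts (i) and (iii) of our Theorem 1 are what this theory leads one to expect, and we prove them directly. We know of no earlier closed-form replacement for (1) under clustering, nor of results on how these limits depend on the order of a mixture model.

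We supply both. With one active lag, the new law is (1) reweighted by $u/v$, and the limiting pattern has a Möbius symmetry. For arbitrary weights, this explicit law is a sharp bound. It therefore gives asymptotic prediction bounds that require no knowledge of the order or the weights.

Section 2 presents the limit theorem and the explicit case. Section 3 compares different weights, and Section 4 concludes. Proofs are in the Supplementary Material.

## 2 Lomax MTD point processes with infinite mean

### 2.1 The model and its lag forest

Let $P(\phi,\alpha)$ be the Lomax distribution, with survival function $(1+x/\phi)^{-\alpha}$ and density $P(x\mid\phi,\alpha)$. Fix weights $w_1,\dots,w_L\ge0$ that sum to one, and call lag $l$ *active* if $w_l>0$. For $i\in\mathbb Z$, take independent variables $\ell_i$ and $A_i$ with $\Pr(\ell_i=l)=w_l$ and $A_i\sim P(1,\alpha)$. The Lomax MTDPP has durations
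$$
X_1\sim P(\phi,\beta),\qquad X_i=A_i\,\bigl(\phi+X_{\max(i-\ell_i,\,1)}\bigr),\quad i\ge2,
$$
with $X_1$ independent of the other variables. Every $X_i$ has distribution $P(\phi,\beta)$ (Zheng et al., 2022). The scaled-Lomax model is obtained by replacing $\phi$ with $\alpha\phi$.

We write $t_n=X_1+\dots+X_n$, with $t_n=0$ for $n\le0$, and set $N(t)=\max\{n:t_n\le t\}$ and $m(t)=E[N(t)]$. Unless stated otherwise, $1<\alpha<2$.

**Definition 1.** The *lag forest* is the graph on $\mathbb Z$ that joins each $i$ to its *parent* $i-\ell_i$. Attach independent $P(1,\alpha)$ multipliers to its edges. Let $\Theta_j$ be the product of the multipliers on the path from $0$ to $j$, with $\Theta_0=1$, and with $\Theta_j=0$ if there is no path. Define
$$
R=\sum_{j<0}\Theta_j,\qquad c_w=E\bigl[(1+R)^\beta-R^\beta\bigr].
$$

The sum $R$ is almost surely finite. It measures the build-up to a very long duration: one of length $x$ is preceded by related durations of total length about $xR$.

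### 2.2 Limit theorem

Below, $y_+^{\beta-1}$ means $y^{\beta-1}$ for $y>0$, and zero otherwise.

**Theorem 1.** *For every order and all weights, the following hold as $t\to\infty$.*

*(i) We have*
$$
m(t)\sim\frac{\sin\pi\beta}{\pi\beta\,c_w}\Bigl(\frac t\phi\Bigr)^{\beta},
$$
*and $N(t)/m(t)$ converges in distribution to $\Gamma(\alpha)S^{-\beta}$, where $E[e^{-\lambda S}]=e^{-\lambda^\beta}$.*

*(ii) The finite-dimensional distributions of $(t_{N(t)+j}/t)_{j\in\mathbb Z}$ converge to those of a nondecreasing sequence $(\tau_j)$. The pair $(\tau_0,\tau_1)$ has density*
$$
\frac{\beta\sin\pi\beta}{\pi\,c_w}\;\frac{E\bigl[\{u-(v-u)R\}_+^{\beta-1}\bigr]}{(v-u)^{\alpha}},\qquad 0<u<1<v. \tag{2}
$$

*(iii) The limits $a=\lim_{j\to-\infty}\tau_j$ and $b=\lim_{j\to\infty}\tau_j$ have joint density (1). They are independent of the unlabeled pattern $\{(\tau_j-a)/(b-a):j\in\mathbb Z\}$.*

The renewal formulas correspond to $R=0$ and $c_w=1$. Thus $1/c_w$ is the factor by which memory multiplies the expected count. By part (iii), the classical interval $(a,b)$ is still present, but it now contains infinitely many events.

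**Remark 1.** At $\alpha=2$, we have $N(t)\log t/t\to1/\phi$ in probability, for all weights, as for a renewal process. Hence memory affects the count at leading order exactly when $\alpha<2$.

### 2.3 One active lag

Denote the harmonic number of order $\beta$ by
$$H_\beta=\int_0^1\frac{1-z^\beta}{1-z}\,dz\in(\beta,1).$$

**Theorem 2.** *Suppose that only one lag is active. Then $c_w=\beta H_\beta$, and $(\tau_0,\tau_1)$ has density*
$$
\frac{\sin\pi\beta}{\pi H_\beta}\,\frac{u^{\beta}}{v\,(v-u)^{\alpha}},\qquad 0<u<1<v, \tag{3}
$$
*with $E[\tau_0]=\beta/H_\beta$ and $E[\tau_1]=1/H_\beta$. Moreover, the set*
$$
\Bigl\{\log\frac{\tau_j-a}{b-\tau_j}:j\in\mathbb Z\Bigr\}
$$
*is a stationary point process on $\mathbb R$. Its rate is $1/H_\beta$, and its typical spacing has distribution function $(1-e^{-x})^\beta$.*

Equivalently, given $(a,b)$, the law of the pattern is invariant under every increasing Möbius map of $(a,b)$ onto itself.

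## 3 The effect of the weights

### 3.1 The wait for the next event

With several active lags, we have no closed form for the distribution of $R$. Nevertheless, the explicit law (3) controls every model.

**Theorem 3.** *For every order and all weights, $(\tau_0,\tau_1)$ can be coupled with a pair $(\tau_0^\circ,\tau_1^\circ)$ of density (3) so that*
$$\tau_0^\circ\le\tau_0<1<\tau_1\le\tau_1^\circ .$$
*The two pairs have the same distribution if and only if exactly one lag is active. In particular, $E[\tau_1]\le1/H_\beta$, and for $y>1$,*
$$
\lim_{t\to\infty}\Pr\{N(yt)=N(t)\}\le\frac{\sin\pi\beta}{\pi H_\beta}\int_0^{1/y}\frac{z^\beta}{(1-z)^\alpha}\log\frac1{yz}\,dz. \tag{4}
$$

The bound (4) decays like $y^{-\beta-1}$. For the renewal process with the same marginal distribution, the limiting probability decays like $y^{-\beta}$, and the limiting wait has infinite mean.

### 3.2 The number of events

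Let $\bar\ell$ be the mean lag $\sum_l l\,w_l$, divided by the greatest common divisor of the active lags. Define $T_1^*=1$ and, in distribution,
$$T_{n+1}^*=1+\sum_{i=1}^{K}A_iT^*_{n,i}.$$
Here $K$ is Poisson with mean one, the $T^*_{n,i}$ are copies of $T_n^*$, and all variables are independent. Set
$$c_*=\inf_{n\ge1}n^{-1}E\bigl[(T_n^*)^\beta\bigr],$$
which depends only on $\alpha$.

**Theorem 4.** *(i) For all weights,*
$$\beta H_\beta/\bar\ell\;\le\;c_w\;\le\;\beta H_\beta .$$
*The upper bound is attained if and only if exactly one lag is active. For fixed weights, $c_w\sim\beta H_\beta/\bar\ell$ as $\alpha\downarrow1$.*

*(ii) For every order and all weights, $c_w\ge c_*>0$. For fixed $\alpha$, $c_w\to c_*$ along any sequence of weight vectors with $\max_l w_l\to0$.*

Thus spreading the weight over several lags always produces more events. For very heavy tails, it multiplies the count by nearly $\bar\ell$. For a fixed tail, the gain saturates as the weights become diffuse.

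**Example: The lower end of the credible interval.** Take $\alpha=1.72$ in the model of Zheng et al. (2024) for seasonally adjusted durations, so that $H_\beta\approx0.80$. The table compares limits with those of the renewal process that has the same marginal distribution.

| Limit as $t\to\infty$ | Renewal process | Any Lomax MTDPP |
|---|---|---|
| Expected count, relative to renewal | 1 | at least 1.73 |
| Probability of no event in $(t,2t]$ | 0.25 | at most 0.049 |
| Mean of the limiting wait, in units of $t$ | infinite | at most 0.25 |

## 4 Summary and discussion

The Lomax MTDPP changes character at $\alpha=2$. At and above this value, the leading-order count agrees with that of a renewal process. Below it, both the count and the wait for the next event depend on the memory. One active lag gives an explicit extreme for both quantities, and diffuse weights give the opposite extreme for the count.

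We have not obtained rates of convergence, and we expect convergence to be slow near $\alpha=2$. The proofs use the affine form of the Lomax recursion and the symmetry of the bivariate Lomax density. They do not cover general Burr components, lag-specific shapes, or the cluster extension of Zheng et al. (2024).

## References

Bartkiewicz, K., Jakubowski, A., Mikosch, T., and Wintenberger, O. (2011), "Stable limits for sums of dependent infinite variance random variables," *Probability Theory and Related Fields*, 150, 337–372.

Basrak, B. (2015), "Limits of renewal processes and Pitman–Yor distribution," *Electronic Communications in Probability*, 20.

Basrak, B., Planinić, H., and Soulier, P. (2018), "An invariance principle for sums and record times of regularly varying stationary sequences," *Probability Theory and Related Fields*, 172, 869–914.

Basrak, B. and Segers, J. (2009), "Regularly varying multivariate time series," *Stochastic Processes and their Applications*, 119, 1055–1080.

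Buraczewski, D., Damek, E., and Zienkiewicz, J. (2016), "On the Kesten–Goldie constant," *Journal of Difference Equations and Applications*, 22, 1646–1662.

Capéraà, P. (1988), "Tail ordering and asymptotic efficiency of rank tests," *The Annals of Statistics*, 16, 470–478.

Cavaliere, G., Mikosch, T., Rahbek, A., and Vilandt, F. (2024), "Tail behavior of ACD models and consequences for likelihood-based estimation," *Journal of Econometrics*, 238, 105613.

Chamayou, J.-F. and Letac, G. (1991), "Explicit stationary distributions for compositions of random functions and products of random matrices," *Journal of Theoretical Probability*, 4, 3–36.

Davis, R. A. and Hsing, T. (1995), "Point process and partial sum convergence for weakly dependent random variables with infinite variance," *The Annals of Probability*, 23, 879–917.

Dynkin, E. B. (1955), "Some limit theorems for sums of independent random variables with infinite mathematical expectations," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 19, 247–266.

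Enriquez, N., Sabot, C., and Zindy, O. (2009), "Limit laws for transient random walks in random environment on $\mathbb Z$," *Annales de l'Institut Fourier*, 59, 2469–2508.

Feller, W. (1949), "Fluctuation theory of recurrent events," *Transactions of the American Mathematical Society*, 67, 98–119.

Lamperti, J. (1958), "Some limit theorems for stochastic processes," *Journal of Mathematics and Mechanics*, 7, 433–448.

Mikosch, T. and Wintenberger, O. (2014), "The cluster index of regularly varying sequences with applications to limit theory for functions of multivariate Markov chains," *Probability Theory and Related Fields*, 159, 157–196.

Planinić, H. and Soulier, P. (2018), "The tail process revisited," *Extremes*, 21, 551–579.

Zheng, X., Kottas, A., and Sansó, B. (2022), "On construction and estimation of stationary mixture transition distribution models," *Journal of Computational and Graphical Statistics*, 31, 283–293.

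Zheng, X., Kottas, A., and Sansó, B. (2024), "Mixture modeling for temporal point processes with memory," arXiv:2407.03774.

---

# Supplementary Material

## S1 Notation and lemmas

By scaling, take $\phi=1$. Write
$$\chi(r)=(1+r)^\beta-r^\beta,\qquad W=\sum_{j\in\mathbb Z}\Theta_j,\qquad s_j=W^{-1}\sum_{i<j}\Theta_i,\qquad \Pi=\{s_j:j\in\mathbb Z\}.$$
For $A\sim P(1,\alpha)$, $-1<s<\alpha$ and $f\ge0$, direct integration gives
$$
E[A^s]=\frac{\Gamma(1+s)\Gamma(\alpha-s)}{\Gamma(\alpha)},\qquad E[A^\beta f(1/A)]=E[f(A)]. \tag{S1}
$$
Thus $E[A^\beta]=1$, and $\rho=E[A^{\beta/2}]<1$.

If $V\sim P(1,\beta)$ is independent of $A$, then $(V,A(1+V))$ has the symmetric density
$$\alpha\beta(1+x+y)^{-\alpha-1}. \tag{S2}$$
Hence $A(1+V)\sim P(1,\beta)$. Iterating gives an identity of Chamayou and Letac (1991):
$$
R^\circ=\sum_{k\ge1}A_1\cdots A_k\sim P(1,\beta). \tag{S3}
$$

**Lemma 1.** *For all weights, $E[W^{\beta/2}]\le(1-\rho)^{-2}$.*

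*Proof.* Each vertex has exactly one smaller neighbor. A path from $0$ therefore makes $k\ge0$ decreasing steps followed by $k'\ge0$ increasing steps. The edges of such a self-avoiding path have distinct larger endpoints, so the probability that it lies in the forest is the product of the weights of its step lengths. The expected number of paths of type $(k,k')$ is thus at most one. Hence $E[W^{\beta/2}]\le\sum_jE[\Theta_j^{\beta/2}]\le\sum_{k,k'}\rho^{k+k'}$. ∎

The next lemma is the form taken here by the time-change formula of Basrak and Segers (2009) and by identities of Planinić and Soulier (2018). Let $\Theta^{(j)}$ be defined like $\Theta$, with paths starting at $j$. An *anchor* is an index $I$, determined by the forest and the sequence $\Theta$, such that $\Theta_I>0$. It must be unchanged when $\Theta$ is rescaled, and must move with translations of $\mathbb Z$.

**Lemma 2.** *(a) Condition on a forest in which $j$ is connected to $0$. If $\Phi\ge0$ is homogeneous of degree $\beta$, then $\Phi(\Theta)$ and $\Phi(\Theta^{(j)})$ have the same expectation.*

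*(b) For $f\ge0$, the quantity $Q(f)=E[W^\beta f(\Pi);\,I=0]$ is the same for all anchors. Moreover, $Q(1)=c_w=E[W^{\beta-1}]$.*

*Proof.* (a) We have $\Phi(\Theta)=\Theta_j^\beta\,\Phi(\Theta/\Theta_j)$. The sequence $\Theta/\Theta_j$ is $\Theta^{(j)}$ with the multipliers between $0$ and $j$ inverted. Apply (S1) to each of these multipliers.

(b) For anchors $I$ and $I'$, part (a) and a translation by $-j$ give
$$E[W^\beta f(\Pi);\,I=0,\,I'=j]=E[W^\beta f(\Pi);\,I=-j,\,I'=0].$$
Summing over $j$ proves the first claim.

For $0<p<1$, let $I_p$ be the index $j$ with $s_j\le p<s_{j+1}$. This is an anchor, and $I_p=0$ means $R/W\le p<(1+R)/W$. Integrate $Q(1)=E[W^\beta;I_p=0]$ against $\beta p^{\beta-1}dp$ to obtain $c_w$, and against $dp$ to obtain $E[W^{\beta-1}]$. ∎

Iterating along the ancestors of $i$ defines a strictly stationary solution of
$$\bar X_i=A_i(1+\bar X_{i-\ell_i}),\qquad i\in\mathbb Z, \tag{S4}$$
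in which $\bar X_i$ depends only on the pairs $(\ell_j,A_j)$ with $j\le i$. Let $\bar t_n$ and $\bar N(t)$ be the corresponding event times and counts.

**Lemma 3.** *(a) If $X'$ satisfies the recursion (S4) for all $i>k$, then $\sum_{i>k}|X_i'-\bar X_i|<\infty$ almost surely.*

*(b) We can write $\bar X_j=\Theta_j\bar X_0+Y_j$, where $Y_j\ge0$, $\Theta$ is distributed as in Definition 1, and $(\Theta,Y)$ is independent of $\bar X_0\sim P(1,\beta)$.*

*(c) Let $Z_n=\sum_{j=1}^nY_{-j}$. If $\zeta$ is a bounded function of $\Theta$, and $h$ is bounded and Lipschitz, then*
$$\sup_n\bigl|E[\zeta\,h(sZ_n)]-E[\zeta]\,E[h(s\bar t_n)]\bigr|\to0\qquad\text{as }s\downarrow0.$$

*Proof.* (a) The difference at $i$ equals one of the differences at $k-L+1,\dots,k$, times a product of at least $(i-k)/L$ multipliers. The moments of order $\beta/2$ of these products are summable in $i$.

(b) Condition on the forest. By (S3), every $\bar X_i$ has distribution $P(1,\beta)$. On a finite subtree, the durations form a tree-indexed Markov chain directed away from the smallest vertex. Since (S2) is symmetric, the joint density is unchanged if the chain is directed away from any other vertex.

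For each edge in the tree of $0$, with $j'$ the endpoint nearer to $0$ and $j$ the other, take the multiplier $\bar X_j/(1+\bar X_{j'})$. By the preceding symmetry, these are independent $P(1,\alpha)$ variables, independent of $\bar X_0$. Durations in other trees are independent of all of them. Expanding along paths from $0$ gives the decomposition. The independence also holds unconditionally, because the law of $\bar X_0$ does not depend on the forest.

(c) By approximation in $L^1$, we may replace $\zeta$ by a bounded function of the pairs $(\ell_i,A_i)$ with $|i|\le k$. It is then independent of $\sum_{k<j\le n}\bar X_{-j}$. This sum, $Z_n$, and $\sum_{1\le j\le n}\bar X_{-j}$ differ by at most $R\bar X_0+\sum_{j=1}^k\bar X_{-j}$, which is finite and does not depend on $n$. The last of the three has the law of $\bar t_n$. Bounded convergence completes the proof. ∎

For positive random variables, write $Z\preceq Z'$ if their distribution functions satisfy $F_{Z'}=hF_Z$ with $h$ nondecreasing. This is the reversed hazard rate order. The following inequality is of the type given by Capéraà (1988).

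**Lemma 4.** *Let $Z\preceq Z'$, and let $g>0$ and $q\ge0$ be bounded, continuous and nonincreasing. Then*
$$\frac{E[q(Z')g(Z')]}{E[g(Z')]}\le\frac{E[q(Z)g(Z)]}{E[g(Z)]}.$$

*Proof.* Both functions are mixtures of indicators of $(0,y]$, with $0<y\le\infty$. It is thus enough to take $q=\mathbf 1_{(0,y]}$ and $g=\int\mathbf 1_{(0,z]}\,\mu(dz)$. With $F=F_Z$, the numerator on the left is at most $\int h(z)F(z\wedge y)\,\mu(dz)$.

The function $h(z)$ is nondecreasing and $F(z\wedge y)/F(z)$ is nonincreasing. Their covariance is therefore nonpositive under the probability measure proportional to $F(z)\mu(dz)$. This gives the claim. ∎

## S2 Proof of Theorem 1 and Remark 1

**The count.** Set $\psi_n(s)=E[e^{-s\bar t_n}]$ and $R_n=\sum_{j=1}^n\Theta_{-j}$. By stationarity and Lemma 3(b),
$$
\psi_n(s)-\psi_{n+1}(s)=E\bigl[e^{-sZ_n}J_s(R_n)\bigr],\qquad
J_s(r)=\int_0^\infty e^{-srx}(1-e^{-sx})\frac{\beta\,dx}{(1+x)^\alpha}.
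$$
Substituting $y=sx$ shows that $s^{-\beta}J_s(r)\to\Gamma(1-\beta)\chi(r)$ as $s\downarrow0$. The convergence is uniform in $r\ge0$, since the error is largest at $r=0$. Also $E|\chi(R_n)-\chi(R)|\to0$. With $\gamma=\Gamma(1-\beta)c_w$, Lemma 3(c) now yields
$$
\psi_{n+1}(s)=(1-\gamma s^\beta)\psi_n(s)+s^\beta\epsilon_n(s),\qquad|\epsilon_n(s)|\le\epsilon'_n+\epsilon''(s),
$$
where $\epsilon'_n\to0$ as $n\to\infty$ and $\epsilon''(s)\to0$ as $s\downarrow0$.

Iterating from $\psi_0=1$ gives $\psi_n(s)\to e^{-\gamma\eta}$ when $s\downarrow0$ and $ns^\beta\to\eta$. Hence, if $n/t^\beta\to\eta$, then $\bar t_n/t$ converges in distribution to $\sigma_\eta=(\gamma\eta)^{1/\beta}S$. By Lemma 3(a), so does $t_n/t$. Since $\{N(t)\ge n\}=\{t_n\le t\}$, it follows that $N(t)/t^\beta$ converges in distribution to $S^{-\beta}/\gamma$.

To obtain the mean, take $n=\lceil t^\beta\rceil$ and split $X_2,X_3,\dots$ into blocks of length $n$. By monotonicity, the block sums dominate the independent sums obtained by restarting the recursion from zeros in each block. By Lemma 3(a) and the limit above, there is $q<1$ such that, for large $t$, each restarted sum is at most $t$ with probability at most $q$. Thus $\Pr\{N(t)>kn\}\le q^k$, and $N(t)/t^\beta$ is uniformly integrable. Since $E[S^{-\beta}]=1/\Gamma(1+\beta)$, part (i) follows.

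**The events around $t$.** Fix $k\ge1$. Let $F(\eta,z_{-k},\dots,z_k)$ be continuous, with compact support in the open set $O=\{\eta>0,\ z_0<1<z_1\}$. Because of this support,
$$
E\,F\bigl(\bar N(t)/t^\beta,(\bar t_{\bar N(t)+j}/t)_j\bigr)=\sum_nE\,F\bigl(n/t^\beta,(\bar t_{n+j}/t)_j\bigr).
$$
In the $n$th term, translate index $n+1$ to $0$ and condition on $\bar X_0=tx$. By Lemma 3(b), the sum equals
$$
t^{-\beta}\sum_n\int_0^\infty E\,F\Bigl(\frac n{t^\beta},\Bigl(x\sum_{i=-n}^{j-1}\Theta_i+\frac1t\sum_{i=-n}^{j-1}Y_i\Bigr)_j\Bigr)\frac{\beta\,dx}{(x+1/t)^\alpha}.
$$
Both $n/t^\beta$ and $x=z_1-z_0$ are confined to compact subsets of $(0,\infty)$. Each sum of the $Y_i$ differs from $Z_n$ by a finite variable that does not depend on $n$. By Lemma 3(c) and bounded convergence, the expression tends to
$$
\int_0^\infty\!\!\int_0^\infty E\,F\Bigl(\eta,\Bigl(\sigma_\eta+x\sum_{i<j}\Theta_i\Bigr)_j\Bigr)\,\beta x^{-\alpha}\,dx\,d\eta,
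$$
with $\sigma_\eta$ independent of $\Theta$.

Laplace transforms give $\int_0^\infty\Pr(\sigma_\eta\in da)\,d\eta=a^{\beta-1}da/\{\gamma\Gamma(\beta)\}$. After integrating out $\eta$, the limit is therefore described by $\tau_j=a+x\sum_{i<j}\Theta_i$, under the measure
$$
\frac{\sin\pi\beta}{\pi c_w}\,\mathbf 1\{a+xR<1<a+x(1+R)\}\;a^{\beta-1}da\;\beta x^{-\alpha}dx\;\Pr(d\Theta). \tag{S5}
$$
For $0<a<1$, the integral over $x$ is $(1-a)^{-\beta}\chi(R)$. The total mass of (S5) is thus one, so vague convergence on $O$ is weak convergence.

Finally, $\sup_n|t_n-\bar t_n|<\infty$ almost surely, and $\tau_0<1<\tau_1$. Hence $\Pr\{N(t)=\bar N(t)\}\to1$, and the same limit holds for the original process. Substituting $u=a+xR$ and $v=u+x$ gives (2).

**The endpoints.** In (S5), replace $x$ by $b=a+xW$. Then $x^{-\alpha}dx=W^\beta(b-a)^{-\alpha}db$. Up to a null set, the constraint becomes $a<1<b$ and $I_p=0$, with $p=(1-a)/(b-a)$. By Lemma 2(b), the law of $(a,b,\Pi)$ is the product of (1) and $Q/c_w$. This proves (iii).

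**The case $\alpha=2$.** Lemmas 1 and 3 hold unchanged. Now $J_s(r)/\{s\log(1/s)\}\to1$, boundedly and locally uniformly in $r$. The same recursion gives $\psi_n(s)\to e^{-\eta}$ when $ns\log(1/s)\to\eta$. Thus $t_n/(n\log n)\to1$ in probability, which proves Remark 1. ∎

## S3 Proof of Theorem 2

With one active lag, the tree of $0$ is a doubly infinite path. The nonzero $\Theta_j$ have the same law as for $L=1$, so we take $L=1$.

By (S3), $R\sim P(1,\beta)$. The substitution $z=r/(1+r)$ gives $c_w=\beta H_\beta$. (A related digamma constant appears for beta environments in Enriquez, Sabot and Zindy, 2009.) Differentiating $\{(\xi-r)/(1+r)\}^\beta$ in $r$ shows that
$$
E\bigl[(\xi-R)_+^{\beta-1}\bigr]=\int_0^\xi\frac{\beta(\xi-r)^{\beta-1}}{(1+r)^{\beta+1}}\,dr=\frac{\xi^\beta}{1+\xi}.
$$
With $\xi=u/(v-u)$, the expectation in (2) becomes $u^\beta/v$. This proves (3). In terms of $z=u/v$, that law is
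$$
\frac{\sin\pi\beta}{\pi H_\beta}\,\frac{z^\beta\,dz}{(1-z)^\alpha}\,\frac{dv}v,\qquad 1<v<1/z, \tag{S6}
$$
and the two means are beta integrals.

For stationarity, let $\mu_k$ be the intensity measure of $k+1$ consecutive points of the pattern under $Q/c_w$, where $k\ge1$. Using the anchor $I_p$, we have
$$\mu_k=c_w^{-1}E[W^\beta;\,(s_0,\dots,s_k)\in\cdot\,]$$
on the set $\{s_0\le p<s_1\}$. Since $p$ is arbitrary, the identity holds everywhere.

Under the measure $\beta x^{-\alpha}dx\Pr(d\Theta)$, consider the lengths $y=xR$, $x_i=x\Theta_{i-1}$ for $1\le i\le k$, and $y'=x\sum_{i\ge k}\Theta_i$. By (S3), their joint density is
$$
\beta x_1^{-\alpha}\,P(y\mid x_1,\beta)\,P(y'\mid x_k,\beta)\prod_{i=1}^{k-1}P(x_{i+1}\mid x_i,\alpha).
$$
In terms of the total length $\lambda=xW$ and the points $s_i$, the same measure is $\beta\lambda^{-\alpha}d\lambda\times c_w\mu_k$. The Jacobian is $\lambda^{k+1}$. Therefore $\mu_k$ has density
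$$
\frac{\beta\alpha^{k-1}}{H_\beta}\;
\frac{\prod_{i=1}^k(s_i-s_{i-1})^\alpha}
{(s_1-s_0)(s_k-s_{k-1})\;s_1^\alpha(1-s_{k-1})^\alpha\,\prod_{i=1}^{k-1}(s_{i+1}-s_{i-1})^{\alpha+1}}. \tag{S7}
$$

View (S7) as a product of powers of differences among $0,s_0,\dots,s_k,1$. The exponents of the factors containing a given $s_i$ sum to $-2$. Those containing $0$ sum to $-\alpha$, as do those containing $1$.

A translation of log-odds is a Möbius map $M$ fixing $0$ and $1$. It satisfies
$$M(s)-M(s')=\sqrt{M'(s)M'(s')}\,(s-s'),\qquad M'(0)M'(1)=1.$$
Applying $M$ to all points thus multiplies (S7) by $\prod_iM'(s_i)^{-1}$, which cancels the Jacobian. Every $\mu_k$ is invariant. These measures determine the joint law of the points on either side of $1/2$, and hence the law of the pattern. This proves stationarity.

For $k=1$, let $\omega$ and $\omega+\delta$ be the log-odds of $s_0$ and $s_1$. Then (S7) becomes $H_\beta^{-1}\beta e^{-\delta}(1-e^{-\delta})^{\beta-1}\,d\omega\,d\delta$, which gives the rate and the spacing distribution. ∎

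## S4 Proof of Theorem 3

**Comparison of $R$ with $R^\circ$.** Let $B_1,B_2,\dots$ be the multipliers on the ancestral line of $0$. Group the negative vertices by the ancestor at which their path from $0$ leaves this line. Then
$$
R=\sum_{k\ge1}M_k\,B_1\cdots B_k, \tag{S8}
$$
where the $M_k\ge1$ are jointly independent of $(B_k)$. We claim that $R^\circ\preceq R$. Two facts are needed.

First, $R^\circ\preceq Z$ implies $1+R^\circ\preceq m+Z$ for every $m\ge1$. To see this, let $F$ be the distribution function of $R^\circ$. For $y>m$,
$$\frac{F_Z(y-m)}{F(y-1)}=\frac{F_Z(y-m)}{F(y-m)}\cdot\frac{F(y-m)}{F(y-1)}.$$
Both factors are nondecreasing, the second because $F$ is log-concave.

Second, $Z\preceq Z'$ implies $AZ\preceq AZ'$ for an independent multiplier $A$. The density of $\log A$ is log-concave, and hence so is its distribution function. For $y_1<y_2$, the functions
$$g(z)=F_A(y_2/z),\qquad q(z)=F_A(y_1/z)/F_A(y_2/z)$$
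are therefore nonincreasing. Lemma 4 gives $F_{AZ'}(y_1)/F_{AZ'}(y_2)\le F_{AZ}(y_1)/F_{AZ}(y_2)$, as required.

Since $A(1+R^\circ)$ has the law of $R^\circ$, the two facts show that $R^\circ\preceq Z$ implies $R^\circ\preceq A(m+Z)$. Conditionally on $(M_k)$, induction gives
$$R^\circ\preceq\sum_{k\le n}M_kB_1\cdots B_k+B_1\cdots B_nV,$$
with an independent $V\sim P(1,\beta)$. The right side converges to $R$. The relation $R^\circ\preceq\cdot$ is preserved by weak limits and by mixtures, which proves the claim.

**Comparison of the intervals.** In (S5), put $a=zx$ and $\xi=z+R=\tau_0/(\tau_1-\tau_0)$. The measure becomes proportional to
$$\mathbf 1\{x\xi<1<x(1+\xi)\}\;z^{\beta-1}dz\;\frac{dx}x\;\Pr(dR).$$
Consequently,
$$
(\tau_0,\tau_1)=\bigl(e^{-U\Delta},\,e^{(1-U)\Delta}\bigr),\qquad\Delta=\log(1+1/\xi), \tag{S9}
$$
where $U$ is uniform on $(0,1)$ and independent of $\xi$.

Under (S5), the law of $R$ is reweighted by the decreasing function $\chi$. Given $R=r$, the variable $z=\xi-r$ has density proportional to $z^{\beta-1}\log\{1+1/(r+z)\}$. The function $\log(1+1/y)=\int_0^1(y+p)^{-1}dp$ is log-convex, so this family increases with $r$ in likelihood ratio order. Hence $q(r)=\Pr(\xi\le y\mid R=r)$ is nonincreasing, and it is continuous.

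Lemma 4, with $g=\chi$, now shows that $\xi$ is stochastically at least as large as in the one-lag model. Couple the two values of $\xi$ monotonically and use the same $U$ in (S9). This gives the nested intervals. The bound (4) follows by integrating (S6) over $v>y$.

**Equality.** The density of $\xi$ is proportional to $\log(1+1/\xi)\,E[(\xi-R)_+^{\beta-1}]$. The second factor has Laplace transform $\Gamma(\beta)\lambda^{-\beta}E[e^{-\lambda R}]$. Thus the law of $(\tau_0,\tau_1)$ determines that of $R$.

Suppose that lags $l<l'$ are active. With positive probability, the line from $0$ takes steps $l'$, and the line from $-l$ takes steps $l$, until they meet. Then $-l$ is connected to $0$ without being its ancestor, so some $M_k$ in (S8) exceeds one. Hence $R$ is at least a variable with the law of $R^\circ$, and exceeds it with positive probability. Their laws differ. ∎

## S5 Proof of Theorem 4

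**Part (i).** The upper bound and its equality case follow from (S8), the last paragraph of Section S4, and the strict monotonicity of $\chi$.

For the remaining claims, divide the lags by their greatest common divisor, which leaves the law of $R$ unchanged. All large integers are then sums of active lags. Hence there is an event of positive probability, determined by $\ell_1,\dots,\ell_{n_0}$ for some $n_0$, on which every vertex $i\ge n_0$ descends from $0$. Its translates by multiples of $n_0$ are independent.

It follows that the forest is connected, and that the vertices with infinitely many descendants form one doubly infinite path, the *spine*. The graph distance $D$ from $0$ to the spine has an exponential tail. By the renewal theorem, $0$ lies on the spine with probability $\lim_n\Pr(n\text{ descends from }0)=1/\bar\ell$.

Let $E_0$ denote expectation given that $0$ lies on the spine. Under this condition, $W=\sum_{k\in\mathbb Z}\pi_kG_k$. Here $\pi_k$ is the value of $\Theta$ at the $k$th spine vertex, and $G_k\ge1$ collects that vertex and the branches attached to it. The sequence $(\pi_k)$ has the one-lag law and is independent of $(G_k)$.

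Take as anchor the spine vertex at which $\Theta$ is largest, and let $\mathcal E=\{\pi_k<1\text{ for all }k\ne0\}$. Lemma 2(b), applied to the given model and to the one-lag model, yields
$$
\bar\ell\,c_w=E_0[W^\beta;\mathcal E]\;\ge\;E_0\Bigl[\Bigl(\sum_k\pi_k\Bigr)^\beta;\mathcal E\Bigr]=\beta H_\beta\;\ge\;E_0[\mathbf 1_{\mathcal E}]. \tag{S10}
$$
This proves the lower bound.

For all $\alpha>1$ and $0<\theta<1$, we have $E[A^\theta]\le\Gamma(1+\theta)\Gamma(1-\theta)$, which tends to one as $\theta\downarrow0$. By translation invariance and the exponential tail of $D$, we can fix $\theta$ and $C$, independent of $\alpha$, such that
$$E_0[G_k^\theta]=E_0[G_0^\theta]\le\bar\ell\,E\bigl[\{E(A^\theta)\}^D\bigr]\le C.$$
Let $\beta<\theta$. On $\mathcal E$ we have $\pi_k^\theta\le\pi_k^{\beta/2}$, so $E_0[W^\theta;\mathcal E]\le2C/(1-\rho)$. Hölder's inequality and (S10) give
$$\bar\ell\,c_w\le(\beta H_\beta)^{1-\beta/\theta}\,\{2C/(1-\rho)\}^{\beta/\theta}.$$
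As $\beta\downarrow0$, we have $\beta H_\beta\sim\pi^2\beta^2/6$ and $1-\rho\sim\pi^2\beta^2/24$. The right side is therefore asymptotic to $\beta H_\beta$.

**Part (ii).** Let $\mathcal D_n(j)$ consist of $j$ and its descendants in the next $n-1$ generations, and let $T_n=\sum_{i\in\mathcal D_n(0)}\Theta_i$. We first show that
$$c_w=\inf_{n\ge1}n^{-1}E[T_n^\beta]. \tag{S11}$$
Formulas of this type are known for affine recursions (Bartkiewicz et al., 2011; Buraczewski, Damek and Zienkiewicz, 2016).

Write $T_n^\beta=\sum_{j\in\mathcal D_n(0)}\Theta_jT_n^{\beta-1}$. Apply Lemma 2(a) to the $j$th term and translate by $-j$. If $a_k$ is the $k$th ancestor of $0$, with $a_0=0$, this gives
$$E[T_n^\beta]=\sum_{k=0}^{n-1}E\Bigl[\Bigl(\sum_{i\in\mathcal D_n(a_k)}\Theta_i\Bigr)^{\beta-1}\Bigr].$$
Each inner sum lies in $[1,W]$, and tends to $W$ as $\min(k,n-k)\to\infty$. Since $c_w=E[W^{\beta-1}]$, (S11) follows.

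Next we compare $T_n$ with $T_n^*$. Write $E[e^{-yT_n^*}]=e^{-y-\Psi_n(y)}$, so that
$$\Psi_1=0,\qquad\Psi_{n+1}(y)=E\bigl[1-e^{-yA-\Psi_n(yA)}\bigr].$$
Fix $n$ and $y>0$. If $i\in\mathcal D_n(0)$ is in generation $k$, put $z_i=y\Theta_i$ and $u_i=\Psi_{n-k}(z_i)$. Put $z_i=u_i=0$ for all other $i$. For $i\ge1$, given the lags and multipliers of the smaller vertices, the conditional mean of $e^{-z_i-u_i}$ is
$$1-\sum_lw_lu_{i-l}\le\exp\Bigl(-\sum_lw_lu_{i-l}\Bigr).$$
Therefore
$$E\exp\Bigl\{\sum_{i=1}^{nL}\Bigl(-z_i-u_i+\sum_lw_lu_{i-l}\Bigr)\Bigr\}\le1.$$
The exponent equals $-y(T_n-1)+\Psi_n(y)$. Hence $E[e^{-yT_n}]\le E[e^{-yT_n^*}]$. Since $x^\beta$ is a positive multiple of $\int_0^\infty(1-e^{-yx})y^{-\alpha}dy$, we get $E[T_n^\beta]\ge E[(T_n^*)^\beta]$. By (S11), $c_w\ge c_*$.

Now let $\epsilon=\max_lw_l\to0$. Explore the descendants of $0$ by revealing the children of one vertex at a time. Suppose that $k$ vertices have been found. The remaining vertices are children of the next one independently, with probabilities at most $\epsilon/(1-k\epsilon)$. These probabilities sum to a value between $1-k\epsilon$ and $1/(1-k\epsilon)$.

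The successive offspring numbers thus converge to independent Poisson variables with mean one, and $T_n$ converges in distribution to $T_n^*$. Moreover, $E[T_n]=\sum_{k=0}^{n-1}\beta^{-k}$ does not depend on the weights, so $E[T_n^\beta]\to E[(T_n^*)^\beta]$. By (S11), $\limsup c_w\le c_*$, and hence $c_w\to c_*$.

Finally, Jensen's inequality and Lemma 1 give
$$c_w=E[W^{\beta-1}]\ge(1-\rho)^{4(1-\beta)/\beta}$$
for all weights. Passing to the limit shows that $c_*>0$. ∎
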